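# Traffic Equilibria with Generic Polynomial Costs Identified via a Single Travel-Cost Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The "identification problem" consists of inferring the interior of a roadway network from measurements made at its origins and destinations. We study it with very little data: the equilibrium travel cost of one commodity, as a function of its own input flow, on an arbitrarily short interval. No link flow is observed, and the graph is not given.

Suppose that link costs (and the inverse demand curves of any elastic commodities) are monotone polynomials of a common degree $p\ge2$. On every graph, almost all coefficients give a network that we call "regular". Among regular networks of all sizes, the one observed curve determines the equilibrium flows, and the Beckmann objective on the affine space they span, up to an affine change of coordinates and an additive constant. Any number of commodities and any preselected path families are allowed.

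For $p\ge4$, under an independence condition, the curve also determines the cost function of each link whose flow responds to the observed commodity, up to series merging and affine normalization. We verify this condition for two large classes of networks. For a single commodity with free route choice and costs $a_k+b_kx^p$, $p\ge4$, the conclusion is exact. Regular networks with the same curve have the same used routes and free-flow route costs, and, after series merging, the same route-link incidences, coefficients $b_k$ and link flows.

**TABLE OF CONTENTS**

1. Introduction
2. The Model
3. The Equilibrium Curve
4. The Key Characterization
5. Network Classification
6. Recovery of the Links
7. The Independence Condition
8. The Main Uniqueness Theorem
9. Computational Considerations

## 1. Introduction

Hall and Peterson [13] describe a traffic equilibrium by a pair of dual polyhedral cones and one nondecreasing curve for each link. Their description extends the variational principle of Beckmann, McGuire and Winsten [1] and the monotone networks of Minty [18], and it predicts traffic once the cones and curves are known. We ask the converse question. How much of a network can be recovered from the travel costs it produces?

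With only one commodity under observation, the natural answer is "almost nothing". A monotone network seen through one pair of terminals behaves like a single link with a suitable monotone curve. If costs are affine, the observed curve is locally a straight line and carries two numbers. If a single commodity faces costs $a_k+b_kx^p$ and all routes have the same free-flow cost, then by homogeneity the observed curve is $a+bd^p$, where $d$ is the input flow, whatever the graph.

For nonlinear polynomial costs of a common degree, we show that such collapses are exceptional. Theorems 1 and 2 show that, outside a set of coefficients of measure zero, any short piece of the observed curve determines the underlying variational problem up to affine equivalence. Theorems 3 and 4 pass from that problem to the individual links, when the degree is at least four and an independence condition holds. Theorem 5 gives the exact answer for a single commodity with free route choice. It covers the quartic cost formula of the Bureau of Public Roads [4] that is standard in practice. All of these results concern exact data, and only those links whose flows vary with the observed input flow.

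Earlier work needs more data. Inverse methods for traffic [2,22] estimate costs from link flows on a known graph. Curtis, Ingerman and Morrow [8] and Colin de Verdière, Gitler and Vertigan [6] recover the conductances of suitable circular planar resistor networks from measurements at all boundary nodes, and Johnson [15] extends this to nonlinear resistors. In those results the number of terminals must grow with the network. Exact reduction of nonlinear networks is studied in [16,19]. In particular, Klimm, Pfetsch, Raber and Skutella [16] show that three-terminal power-law networks have no equivalents of bounded size. The dependence of equilibria on a single input flow is studied, in the forward direction, in [7]. We know of no earlier identification theorem of the present kind for one pair of terminals.

Our method is to continue the equilibrium to complex input flows. The resulting algebraic curve is a nonsingular complete intersection, and the link flows can be recognized, up to affine combination, as the functions on it whose poles are no worse than those of the input flow. Analytic continuation was used to identify a different kind of network by Fefferman [11]. Recovering a polynomial from its partial derivatives is a step in the Torelli theorems of Carlson and Griffiths [5] and Donagi [9]. The uniqueness of sums of powers used in section 6 is a symmetric case of Kruskal's theorem [17]. We prove the versions of these last two steps that we need.

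## 2. The Model

We follow the formulation of [13]. A directed graph has links $1,\dots,n$. For $i\le r$, link $i$ is the "return link" of commodity $i$, leading from its destination back to its (different) origin. The other links are "real". Each commodity has a nonempty family of feasible simple paths of real links. There is "free route choice" if all simple origin-to-destination paths of real links are feasible.

A feasible path and its return link form a "circuit", which we identify with its 0-1 incidence vector. Let $X$ be the cone generated by the circuits, and let
$$Y=\{y\mid \langle x,y\rangle\ge0\text{ for each }x\in X\}.$$

Commodity 1 is the "probe", and its input flow $d>0$ is the quantity to be varied. Each other commodity $k$ is either "fixed", with a given input flow $d_k>0$, or "elastic". The return link of an elastic commodity carries a cost function $c_k$, and $-c_k$ is its inverse demand curve. Let $K$ consist of the real links and the elastic return links.

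An integer $p\ge2$ is fixed throughout, and every network is assumed to satisfy:

$(H_1)$ For $k\in K$, the cost $c_k$ is a real polynomial of degree at most $p$ whose derivative is positive on $(0,\infty)$.

$(H_2)$ For each real link, $c_k(0)>0$.

Write $c_k(t)=a_k+\dots+b_kt^p$. A network is of "BPR type" if $c_k(t)=a_k+b_kt^p$ for each $k\in K$.

**2.1. Equilibria.** The network-equilibrium conditions are:

(I) $x\in X$ and $y\in Y$;

(II) $\langle x,y\rangle=0$;

(III) $x_1=d$, $\;x_k=d_k$ for fixed $k$, and $y_k=c_k(x_k)$ for $k\in K$.

They are the optimality conditions for minimizing the Beckmann objective
$$g(x)=\sum_{k\in K}g_k(x_k),\qquad g_k(t)=\int_0^t c_k,$$
over those $x\in X$ that have the prescribed input flows. By $(H_1)$, $g$ is strictly convex and coercive on that set, so there is a unique equilibrium flow $x(d)$. The number $\lambda(d)=-y_1>0$ is the cost of a cheapest feasible path of the probe. The function $\lambda$ is our only observation.

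**2.2. Regimes and reduced forms.** A "regime" is an open interval $I$ on which the smallest face $\Phi$ of $X$ containing $x(d)$ does not change. The map $x(\cdot)$ is semialgebraic [3], so finitely many regimes cover all but finitely many input flows. In particular, given two networks, every open interval of input flows contains a regime of both.

Fix a regime, and put
$$M=\{v\in\operatorname{span}\Phi\mid v_k=0\text{ for each fixed }k\}.$$
Conditions (I) and (II) make $y$ orthogonal to $\Phi$. Hence
$$\sum_{k\in K}c_k(x_k(d))\,v_k=\lambda(d)\,v_1\qquad\text{for }v\in M,\ d\in I.\tag{1}$$
Since $\lambda>0$, a nonzero $v\in M$ has $v_k\ne0$ for some $k\in K$. That coordinate does not vanish on $\Phi$, so $x_k(d)>0$. Therefore
$$\sum_{k\in K}\frac{dc_k}{dt}(x_k(d))\,v_k^2>0\qquad\text{for }0\ne v\in M.\tag{2}$$

The points $x(d)$ lie in one translate of $M$, within the convex region where the used links carry positive flow. In that region $g$ is strictly convex, so (1) for $v_1=0$, together with $x_1=d$, determines $x(d)$. By (2) and the implicit function theorem, $x(\cdot)$ and $\lambda$ are analytic on $I$.

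Call $\{x(d)\mid d\in I\}$ the "arc". Let $A$ be its affine hull, $L\subseteq M$ the direction space of $A$, and $G$ the restriction of $g$ to $A$. The pair $(A,G)$ is the "reduced form" of the network on $I$, and $s=\dim A$ is its "rank". By analyticity, neither changes when $I$ is shortened.

Primes will always refer to a second network. Two reduced forms on $I$ are "equivalent" if there is an affine bijection $\iota:A\to A'$ such that $\iota(x(d))=x'(d)$ on $I$ and $G'\circ\iota-G$ is constant. By (1), equivalence implies $\lambda=\lambda'$.

## 3. The Equilibrium Curve

Choose affine coordinates $(d,u_1,\dots,u_{s-1})$ on $A$ with $d=x_1$, and put
$$f_0=\partial G/\partial d,\qquad f_j=\partial G/\partial u_j\quad(1\le j\le s-1).$$
By (1), on the arc we have $f_0=\lambda$ and $f_1=\dots=f_{s-1}=0$. Homogenize $f_1,\dots,f_{s-1}$ to forms $F_j$ of degree $p$, using a new variable $w$. Let $C$ be the subscheme of complex projective space $\mathbb P^s$ that they define. When $s=1$, $C$ is the whole line.

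We use three standard facts. In the first two, $C$ is defined in $\mathbb P^s$ by $s-1$ nonzero forms of degree $p$.

(A) The degrees of the irreducible components of $C$ add up to at most $p^{s-1}$ [12, section 12.3].

(B) Suppose $\dim C=1$. Then $C$ is connected, has no embedded points, and has degree $p^{s-1}$. Its arithmetic genus depends only on $p$ and $s$. Every global section of $\mathcal O_C(1)$ is the restriction of a linear form. If $C$ is reduced, the given forms generate the ideal of forms vanishing on $C$ [14, Exercises II.8.4 and III.5.5].

(C) A reduced irreducible projective curve is nonsingular if and only if its geometric and arithmetic genera agree. In that case its points correspond to the discrete valuations of its function field over $\mathbb C$ [14, Exercise IV.1.8 and section I.6].

Let $\mathbb C(d,\lambda)$ be the field of meromorphic functions on $I$ generated by $d$ and $\lambda$, and let $\deg\lambda$ be its degree over $\mathbb C(d)$. Both depend only on the observed curve.

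**Lemma a.** *Always $\deg\lambda\le p^{s-1}$. If equality holds, then $C$ is a reduced irreducible curve, and restriction to the arc identifies its function field with $\mathbb C(d,\lambda)$.*

*Proof.* By (2), the matrix $(\partial f_j/\partial u_i)_{i,j\ge1}$ is invertible along the arc. Thus $C$ is nonsingular and one-dimensional there. The arc is connected, so it lies on a single irreducible component $C_0$. It is infinite, so it is Zariski dense in $C_0$. Restriction therefore embeds the function field $\mathbb C(C_0)$ in the meromorphic functions on $I$, and it sends $f_0$ to $\lambda$. Since $d$ is a ratio of linear forms, (A) gives
$$\deg\lambda\le[\mathbb C(C_0):\mathbb C(d)]\le\deg C_0\le p^{s-1}.$$
If the two ends are equal, then $\mathbb C(C_0)=\mathbb C(d,\lambda)$, and (A) leaves no room for another component. Now $C$ is reduced along the arc and has no embedded points by (B), so it is reduced. q.e.d.

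A regime is "nondegenerate" if $C$ is a nonsingular curve and $\deg\lambda=p^{s-1}$. The first requirement means that the gradients of the $F_j$ are independent at each point of $C$.

**Lemma b.** *On a nondegenerate regime:*

*(i) the complex span of the functions $1,x_1(d),\dots,x_n(d)$ consists of those $\varphi\in\mathbb C(d,\lambda)$ such that*
$$\operatorname{ord}\varphi\ge\min(0,\operatorname{ord}d)$$
*for every discrete valuation $\operatorname{ord}$ of that field over $\mathbb C$;*

*(ii) every polynomial of degree at most $p$ on $A$ that vanishes on the arc is a linear combination of $f_1,\dots,f_{s-1}$.*

*Proof.* The polar divisor of $d$ on $C$ is at most the divisor cut by $w=0$. Both have degree $p^{s-1}$, by Lemma a and (B), so they coincide. By (C) and (B), the functions described in (i) are therefore the quotients of linear forms by $w$. These are the complex affine functions on $A$.

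For (ii), the degree $p$ homogenization of the polynomial vanishes on $C$, because the arc is dense. By (B) it is a linear combination of the $F_j$. q.e.d.

Part (i) describes the span of the hidden link flows entirely in terms of the observed curve.

## 4. The Key Characterization

In the following theorem nothing is assumed about the second network beyond hypotheses $(H)$.

**Theorem 1.** *Let $I$ be a nondegenerate regime of $N$, of rank $s$, and a regime of $N'$, of rank $s'$. If $\lambda'=\lambda$ on $I$, then $s'\ge s$. If also $s'=s$, then $I$ is nondegenerate for $N'$ and the two reduced forms are equivalent.*

*Proof.* Lemma a gives $p^{s-1}=\deg\lambda\le p^{s'-1}$, so $s'\ge s$.

Suppose $s'=s$. By Lemma a, $C'$ is a reduced irreducible curve with the same function field as $C$, and hence the same geometric genus. By (B) it also has the same arithmetic genus. Since $C$ is nonsingular, (C) shows that $C'$ is nonsingular. Thus $I$ is nondegenerate for $N'$.

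By Lemma b(i), the link flows of $N$ and those of $N'$, each taken with the constants, span the same complex space of functions on $I$. Taking real parts, they span the same real space. Each arc is therefore an affine image of the other. Since the arcs affinely span $A$ and $A'$, there is an affine bijection $\iota:A\to A'$ with $\iota(x(d))=x'(d)$. It preserves the first coordinate.

Put $\Delta=G'\circ\iota-G$. Equation (1) for the two networks shows that the gradient of $\Delta$ vanishes on the arc. For $v\in L$, the derivative $\partial_v\Delta$ has degree at most $p$. Lemma b(ii), after taking real parts, gives a vector $Tv\in L$ such that
$$\partial_v\Delta=\partial_{Tv}G\quad\text{on all of }A.\tag{3}$$
By (2) this vector is unique, so $T$ is linear.

Let $\dot x$ be the velocity of the arc at $x(d)$. Differentiating the identity $\partial_z\Delta(x(d))=0$ and using (3), we obtain
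$$0=\partial_z\partial_{\dot x}\Delta(x(d))=\partial_z\partial_{T\dot x}G(x(d))\qquad\text{for each }z\in L.$$
Take $z=T\dot x$. Then (2) gives $T\dot x=0$. The velocities span $L$, so $T=0$. By (3), $\Delta$ is constant. q.e.d.

Applying the theorem in both directions removes the comparison of ranks.

**Corollary 1A.** *Two networks that are nondegenerate on a common regime have the same travel-cost curve there if and only if their reduced forms are equivalent.*

## 5. Network Classification

We now show that nondegeneracy is the rule, and we compute the space $L$.

A set of links "splits" $M$ if setting all other coordinates to zero maps $M$ into itself. Intersections of splitting sets also split $M$, so there is a smallest splitting set $S$ containing link 1. Let $M_S$ consist of the vectors of $M$ supported in $S$.

Flows outside $S$ are constant on $I$. Indeed, let $z\in M$ be the part outside $S$ of the velocity $\dot x$ at some point. Differentiating (1) with $v=z$ shows that the sum in (2) vanishes for $z$, so $z=0$. Hence $L\subseteq M_S$. The regime is "full" if $L=M_S$.

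Call a link $k\in K$ "responsive" if $x_k(d)$ is not constant on $I$. Two responsive links are "in series" if their coordinate forms on $L$ are proportional. In each series class $\kappa$ choose a representative link. Let $\xi_\kappa$ be its flow and $\ell_\kappa$ its coordinate form on $L$. Each $k\in\kappa$ satisfies $x_k=\alpha_k\xi_\kappa+\beta_k$ on $A$, with $\alpha_k\ne0$. Define the "class cost"
$$c_\kappa(t)=\sum_{k\in\kappa}\alpha_k\,c_k(\alpha_kt+\beta_k).$$
Then
$$G=\sum_\kappa\int_0^{\xi_\kappa}c_\kappa+\text{constant}.\tag{4}$$

A regime is "regular" if it is nondegenerate and full and every class cost has degree $p$. A network is regular if all its regimes are.

**Theorem 2.** *Fix the graph, the feasible paths, the fixed input flows, and the coefficients of $t,\dots,t^{p-1}$ in each $c_k$. The vectors $(a_k,b_k)_{k\in K}$ for which the network satisfies $(H)$ but is not regular form a set of measure zero. In particular, almost every BPR network on a given graph is regular.*

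*Proof.* There are finitely many faces, so it suffices to treat regimes with a given face $\Phi$. Let $B$ be the projection, onto the coordinates in $S$, of
$$\{x\in\operatorname{span}\Phi\mid x_k=d_k\text{ for each fixed }k\}.$$
This affine space does not depend on $(a,b)$, and its direction space is $M_S$. Put $S_0=S\setminus\{1\}$. By minimality, $S$ contains no fixed link, so $S_0\subseteq K$.

For this proof let $s=\dim B$, and construct $f_j$, $F_j$ and $C$ from the polynomial $\sum_{S_0}g_k$ on $B$. By (1), the projected arc lies on $C$, and $f_0=\lambda$ along it. If $s=1$, fullness and nondegeneracy are immediate. So let $s\ge2$. Complexify, and put $M_0=\{z\in M_S\mid z_1=0\}$.

*Step 1: the points at infinity.* The points of $C$ with $w=0$ are represented by the nonzero $v\in M_S$ such that
$$\sum_{k\in S_0}b_kv_k^p\,z_k=0\qquad\text{for each }z\in M_0.\tag{5}$$
We claim that, for $b$ outside a proper algebraic set, every such $v$ has $v_k\ne0$ for all $k\in S$, and the form
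$$\sum_{k\in S_0}b_kv_k^{p-1}z_k^2\tag{6}$$
is nonsingular on $M_0$.

For $R\subseteq S_0$, let $U_R=M_0\cap\mathbb C^R$, and let $W_R\subseteq\mathbb C^R$ be the annihilator of the projection of $M_0$ to $\mathbb C^R$. That projection contains $U_R$, so
$$\dim U_R+\dim W_R\le|R|,\tag{7}$$
with equality only if the projection equals $U_R$.

Let $v$ solve (5), and let $R=\{k\in S_0\mid v_k\ne0\}$. Then $\eta=(b_kv_k^p)_{k\in R}$ lies in $W_R$. Thus $(b_k)_{k\in R}$ is a value of the rational map
$$\psi(v,\eta)=(\eta_k/v_k^p)_{k\in R}.$$

If $v_1=0$, then $v\in U_R$. Since $\psi(tv,t^p\eta)=\psi(v,\eta)$, inequality (7) shows that these values fill a set of dimension less than $|R|$. We exclude its closure.

If $v_1\ne0$, normalize $v_1=1$. Then $v$ ranges in a translate of $U_R$, and we can again exclude the values of $\psi$ unless equality holds in (7). In that event, projection onto $R\cup\{1\}$ preserves $M_0$ and fixes $v$, so it preserves $M_S=M_0+\mathbb Cv$. The minimality of $S$ forces $R=S_0$.

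For $R=S_0$ and $v_1=1$, the map $\psi$ is between nonsingular varieties of equal dimension. By the algebraic form of Sard's theorem, we may exclude its critical values. If $z$ is in the kernel of (6), then $(z,(p\,b_kv_k^{p-1}z_k)_k)$ is a tangent vector in the kernel of the differential of $\psi$. Hence $z=0$, and the claim follows.

Fix such a $b$. By (6), the curve $C$ is nonsingular at infinity and meets $w=0$ transversally. By Bézout's theorem it does so at $p^{s-1}$ distinct points $v^{(i)}$, which we normalize by $v^{(i)}_1=1$.

*Step 2: the finite points.* The vector $a$ enters $(f_1,\dots,f_{s-1})$ as an additive constant $(\langle a,z^j\rangle)_j$, where the $z^j$ are a real basis of $M_0$. This constant depends linearly and surjectively on $a$. The critical values of a polynomial map lie in a proper algebraic set, so the finite part of $C$ is nonsingular for almost every real $a$.

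For such $a$, the curve $C$ is nonsingular and, by (B), connected. It is therefore irreducible, and the projected arc is dense in it. Its ideal is generated in degree $p\ge2$, so it lies in no hyperplane. Hence the projected arc affinely spans $B$. The regime is thus full, and $C$ is the curve of section 3.

*Step 3: the degree of $\lambda$.* By the implicit function theorem, the branch of $C$ through $v^{(i)}$ has a Laurent expansion
$$x^{(i)}(d,a)=d\,v^{(i)}+O(1)\qquad(d\to\infty),$$
holomorphic in $a$. Let $V^{(i)}$ and $\lambda^{(i)}$ be the values of $\sum_{S_0}g_k$ and of $f_0$ on this branch. Because $f_1,\dots,f_{s-1}$ vanish there, $\partial V^{(i)}/\partial d=\lambda^{(i)}$ and $\partial V^{(i)}/\partial a_k=x_k^{(i)}$. Consequently
$$\frac{\partial\lambda^{(i)}}{\partial a_k}=\frac{\partial x^{(i)}_k}{\partial d}=v^{(i)}_k+O(d^{-2}).$$

The constant term of $\lambda^{(i)}$ is therefore $\sum_{S_0}a_kv_k^{(i)}$ plus a number independent of $a$. The $v^{(i)}$ are distinct, so these terms are distinct for $a$ outside finitely many hyperplanes. Since $C$ is irreducible, each $\lambda^{(i)}$ satisfies the minimal equation of $\lambda$ over $\mathbb C(d)$. Hence $\deg\lambda\ge p^{s-1}$, and the regime is nondegenerate.

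Finally, on a full regime of any rank the $\alpha_k$ depend only on $M_S$. The coefficient of $t^p$ in $c_\kappa$ is $\sum_{k\in\kappa}\alpha_k^{p+1}b_k$, which is nonzero for almost every $b$. Regularity is a semialgebraic condition on $(a,b)$, so Fubini's theorem completes the proof. q.e.d.

For example, take one commodity on two parallel BPR links, numbered 2 and 3, with $p=4$, $a_2\ne a_3$ and $b_2\ne b_3$. When both links are used, $C$ is the nonsingular plane quartic
$$b_2x_2^4-b_3x_3^4=(a_3-a_2)w^4.$$

## 6. Recovery of the Links

It remains to separate the terms in (4). The relevant hypothesis on a regime is the "independence condition":

$(Q)$ The squares $\ell_\kappa^2$, one for each series class, are linearly independent on $L$.

Some such hypothesis is needed. If $\sum\gamma_\kappa\ell_\kappa^2=0$ and $d_0\in I$, then adding $\gamma_\kappa(t-\xi_\kappa(d_0))$ to each $c_\kappa(t)$ changes (4) only by a constant.

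**Theorem 3.** *Let $p\ge4$. Let $I$ be a regular regime of $N$ that satisfies $(Q)$, with rank $s$ and $m$ series classes. Let $I$ also be a regime of $N'$, with rank at most $s$ and at most $m$ series classes. If $\lambda'=\lambda$ on $I$, then there are a bijection $\kappa\mapsto\kappa'$ of series classes and constants $\sigma_\kappa\ne0$, $\tau_\kappa$, $\rho_\kappa$ such that*
$$\xi'_{\kappa'}(d)=\sigma_\kappa\xi_\kappa(d)+\tau_\kappa\qquad\text{for }d\in I,\tag{8}$$
$$\sigma_\kappa\,c'_{\kappa'}(\sigma_\kappa t+\tau_\kappa)=c_\kappa(t)+\rho_\kappa\qquad\text{for all }t.\tag{9}$$

*Proof.* Use Theorem 1 to identify the reduced forms.

For each $e\ge2$, the powers $\ell_\kappa^e$ are independent. To see this, differentiate a relation among them $e-2$ times along a vector on which no $\ell_\kappa$ vanishes, and apply $(Q)$.

By (4), the homogeneous part of $G$ of degree $p+1$ has two expressions,
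$$\sum_\kappa\theta_\kappa\ell_\kappa^{p+1}=\sum_\mu\theta'_\mu(\ell'_\mu)^{p+1},$$
and each $\theta_\kappa$ is nonzero by regularity. Since $p-2\ge2$, for each $\kappa$ there is a homogeneous constant-coefficient differential operator of order $p-2$ that is nonzero on $\ell_\kappa^{p-2}$ and annihilates the corresponding powers for all other classes of $N$. Applying it shows that $\ell_\kappa^3$ lies in the span of the $(\ell'_\mu)^3$. The $m$ cubes $\ell_\kappa^3$ are independent. Hence $N'$ has exactly $m$ classes, and the two spans of cubes coincide.

Fix $\mu$ and write $(\ell'_\mu)^3=\sum\gamma_\kappa\ell_\kappa^3$. Differentiation along any $v\in\ker\ell'_\mu$ gives
$$\sum_\kappa\gamma_\kappa\ell_\kappa(v)\,\ell_\kappa^2=0.$$
By $(Q)$, each $\ell_\kappa$ with $\gamma_\kappa\ne0$ vanishes on $\ker\ell'_\mu$, and so is proportional to $\ell'_\mu$. Distinct classes have nonproportional forms, so we obtain a bijection satisfying (8).

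Now choose an origin in $A$ and subtract the two expressions (4). The result is constant, and it is a sum of one polynomial in each $\ell_\kappa$. Independence of the powers of each degree $e\ge2$ forces each of these polynomials to be affine. Differentiating them gives (9). q.e.d.

**Corollary 3A.** *Let $p\ge4$. If two networks of any sizes are regular and satisfy $(Q)$ on a common regime, and $\lambda=\lambda'$ there, then (8) and (9) hold.*

Indeed, the ranks agree by Theorem 1, and we may take $N$ to be a network with at least as many classes as the other.

Elastic return links belong to $K$. Relation (9) therefore covers the demand curves of the other responsive commodities, merged with any links in series with them, although none of those commodities is observed.

## 7. The Independence Condition

Condition $(Q)$ can be checked by linear algebra in any given case. It is automatic in two large classes. The independence behind case (i) is known for unimodular vector systems [10].

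**Theorem 4.** *With free route choice, a full regime satisfies $(Q)$ in each of the following cases:*

*(i) all commodities have the same origin, or all have the same destination;*

*(ii) no commodity is fixed, and no two real links occur in opposite orders on the paths of two circuits in $\Phi$.*

The ordering requirement in (ii) holds, for example, when the used real links contain no directed cycle. We need a form of Menger's theorem.

**Lemma c.** *In a directed or undirected graph, suppose that a node $\omega$ can be reached from nodes $o$ and $o'$, which may coincide. Let $D$ be the set of links that lie on every path to $\omega$ from either node. Then there are paths from $o$ and from $o'$ to $\omega$ whose common links all belong to $D$.*

*Proof.* Give the links of $D$ capacity 2 and all others capacity 1. Join a new source to $o$ and to $o'$ by two links of capacity 1. No single link of capacity 1 separates the source from $\omega$. Hence there is an integral flow of value 2, and its decomposition gives the paths. q.e.d.

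*Proof of Theorem 4.* Every circuit in $\Phi$ is orthogonal to $y$. Its path is therefore a shortest path for the positive real-link costs $y_k$.

*Case (i).* Reversing all links if necessary, assume a common origin. Let $E$ be the support of $x(d)$. Distance from the origin increases along each used real link, so these links contain no directed cycle. All return links enter the origin. Hence each simple directed cycle in $E$ contains exactly one return link and is a circuit.

It follows that the face $X\cap\mathbb R^E$ consists of all nonnegative circulations on $E$. It contains $x(d)$ in its relative interior, so it equals $\Phi$. Thus $\operatorname{span}\Phi$ is the space of circulations on $E$, and $L=M_S$ is the space of circulations on $S$.

Let $k$ represent a class $\kappa$. It lies on an undirected cycle in $S$. By Lemma c, there are two undirected paths in $S\setminus\{k\}$ between its ends that share only links lying on every such path. Any such link $l$ forms a cut with $k$, so $v_l=\pm v_k$ on $L$. The two paths, closed by $k$, give signed cycle vectors $v,\tilde v\in L$. The product $\ell_\mu(v)\ell_\mu(\tilde v)$ is nonzero for $\mu=\kappa$ and zero for every other class. Polarizing a relation $\sum\gamma_\mu\ell_\mu^2=0$ at $(v,\tilde v)$ gives $\gamma_\kappa=0$.

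*Case (ii).* Regard return link $i$ as the first link of each path of commodity $i$, leaving a new node $o_i$. Call the paths so obtained from circuits in $\Phi$ "routes". Let $\mathcal P_k$ be the set of routes through link $k$.

If two routes pass through the same two nodes in the same order, their segments between those nodes can be exchanged. The resulting walks are shortest, and hence simple and feasible. The sum of the incidence vectors is unchanged, so both lie in the face $\Phi$.

Fix a responsive link $k$, and let $D$ be the set of links common to all routes in $\mathcal P_k$. We shall find two routes in $\mathcal P_k$ that share only links of $D$.

Let $H^-$ and $H^+$ be the unions of the parts of these routes before and after $k$. Each is acyclic, since it is made of shortest paths to or from one node. By hypothesis they have no link in common.

Consider only commodities with a route in $\mathcal P_k$. A "prefix" of commodity $i$ is any path in $H^-$ from $o_i$ to the tail of $k$. A "suffix" is any path in $H^+$ from the head of $k$ to the destination of $i$. Every prefix of $i$, followed by $k$ and any suffix of $i$, is a route. Indeed, start from a route of $i$ through $k$. If it agrees with the desired prefix up to some node, the next desired link lies before $k$ on another route. Exchanging the segments from that node to the tail of $k$ extends the agreement. Repeat this, and then treat the suffix in the same way, working backward from the destination.

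Let $D_i$ be the set of links common to all prefixes of $i$, in their order of traversal. Then $D_i\cap D_j$ is a final segment of $D_j$. For suppose $l\in D_i\cap D_j$, and $l'\in D_j$ comes after $l$. Follow a prefix of $j$ through $l$, and continue along any prefix of $i$. The resulting path contains $l'$ after $l$, so $l'\in D_i$.

For fixed $j$, the sets $D_i\cap D_j$ are therefore nested. Write $i\sim j$ if $D_i\cap D_j\not\subseteq D$. This relation is symmetric, and nesting makes it transitive. No $j$ is related to every $i$, because the smallest of the nested sets is $\bigcap_iD_i\subseteq D$. Suffixes give a second relation $\approx$ with the same properties.

Some pair of commodities, possibly equal, satisfies neither relation. Otherwise, fix $i$, and choose $j\not\sim i$ and $h\not\approx i$. Then $j\approx i$ and $h\sim i$, so either of $j\sim h$ and $j\approx h$ contradicts transitivity. For such a pair, apply Lemma c to $H^-$ and to the reverse of $H^+$. This gives the required two routes.

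Now suppose $\sum\gamma_\kappa\ell_\kappa^2=0$ on $M_S$. Since $S$ splits $M=\operatorname{span}\Phi$, the relation holds on all of $M$. For the same reason, two responsive links are in series exactly when they lie on the same routes. If some $\gamma_\kappa$ is nonzero, choose such a class whose representative $k$ has $\mathcal P_k$ maximal under inclusion. Every link $l$ shared by the two routes just found has $\mathcal P_l\supseteq\mathcal P_k$. Polarizing at those routes therefore gives $\gamma_\kappa=0$, a contradiction. q.e.d.

## 8. The Main Uniqueness Theorem

For a single commodity with BPR costs, the changes of scale and origin in (8) can be removed.

On a given regime, a "used route" is an origin-to-destination path all of whose links carry flow. Its "free-flow cost" is the sum of its $a_k$. A "section" is a maximal set of used real links that lie on exactly the same used routes. Its links carry a common flow, and its "congestion coefficient" is the sum of their $b_k$.

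**Theorem 5.** *Let $N$ and $N'$ be single-commodity networks with free route choice and costs $a_k+b_kt^p$, where $a_k,b_k>0$ and $p\ge4$ is an integer. Let $I$ be a regime of both. Suppose that $N$ is regular. Suppose also that $N'$ either is regular or has no more linearly independent used routes than $N$.*

*Then $\lambda=\lambda'$ on $I$ if and only if there are bijections between the used routes and between the sections of the two networks that preserve*

*(i) the incidence of routes and sections,*

*(ii) the congestion coefficient of each section,*

*(iii) the free-flow cost of each route.*

*In that case corresponding sections carry equal flows for each $d\in I$.*

*Proof.* Let $Z$ be the space of circulations on the used links, including link 1. By case (i) of the preceding proof, $Z=M$ is spanned by the circuits of the used routes, and $\Phi$ is its nonnegative part. A splitting set that contains link 1 must contain each of these circuits, since no nonempty proper part of a cycle supports a nonzero circulation. Thus $M_S=Z$, and fullness means $A=Z$.

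On a full regime the series classes are the sections, because proportional coordinate forms must agree on the 0-1 circuit vectors. Each class cost is then a constant plus $b_\kappa t^p$, where $b_\kappa>0$ is the congestion coefficient.

Suppose $\lambda=\lambda'$. Under the second alternative for $N'$, Theorem 1 gives
$$s\le s'\le\dim Z'\le\dim Z=s.$$
So $I$ is full and nondegenerate for $N'$, and hence regular. Under either alternative, then, both regimes are regular. Both satisfy $(Q)$ by Theorem 4, and Corollary 3A gives (8) and (9).

Comparing coefficients of $t^{p-1}$ in (9) gives $\tau_\kappa=0$. Flows on used links are positive, so (8) gives $\sigma_\kappa>0$. The equivalence $\iota:Z\to Z'$ thus preserves $x_1$ and multiplies each section flow by a positive constant. In particular it is linear, and it maps the polytope
$$\{x\in Z\mid x\ge0,\ x_1=1\}$$
onto the corresponding polytope for $N'$.

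The vertices of these polytopes are the circuits of the used routes, so $\iota$ matches routes and preserves incidence. These vertices are 0-1 vectors, so each $\sigma_\kappa=1$. Now (8) gives equality of flows, and (9) gives (ii). Finally, the linear terms of $G$ and $G'\circ\iota$ agree. Evaluating them on a route gives (iii).

Conversely, (i)–(iii) make the two objectives the same function of the flows on used routes. Both equilibria on $I$ minimize that function, so they have the same section flows and the same travel cost. q.e.d.

Contract all but one link of each section. The two used graphs, with their return links, then have the same cycle space. By Whitney's theorem [21] they are 2-isomorphic as undirected graphs, and they are isomorphic if one of them is simple and 3-connected.

Each of the three main hypotheses has a role. Regularity of $N$ excludes the collapse caused by equal free-flow costs, described in section 1. Some restriction on $N'$ is needed, because two copies of $N$ placed in parallel, with each $b_k$ replaced by $2^pb_k$, reproduce $\lambda$.

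The theorem also fails for $p=2$. Take two parallel links 2 and 3, with flows $u,v>0$, in series with a link 4. The cubic $b_2u^3+b_3v^3+b_4(u+v)^3$ has Hessian determinant proportional to
$$b_2b_3uv+b_4(u+v)(b_2u+b_3v),$$
which is positive on the positive quadrant and negative at $(1,-1)$. It therefore has distinct real linear factors $u',v'$, which we take positive on that quadrant. By the classical normal form for binary cubics, the cubic is a combination of $u'^3$ and $v'^3$, with positive coefficients by convexity. The factors have opposite signs at $(1,-1)$, so they can be rescaled positively to satisfy $u'+v'=u+v$. For large $a_4$ the linear term also has positive coefficients in $u',v'$. Thus, for an open set of coefficients, the three links can be replaced on this regime by two.

## 9. Computational Considerations

Finitely many exact observations suffice. The argument is a dimension count of the kind used by Sontag [20].

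**Corollary 5A.** *Let $N$ be as in Theorem 5, let $I$ be one of its regimes, and let $\nu$ be a positive integer. Almost every choice of $2\nu+1$ input flows in $I$ has the following property. Let $N'$ be any single-commodity BPR network with free route choice, the same $p$, and at most $\nu$ real links. If $\lambda'=\lambda$ at the chosen flows, then $\lambda'=\lambda$ on a common regime inside $I$. Hence, if $N'$ is regular, the conclusions of Theorem 5 hold on that regime.*

*Proof.* There are finitely many graphs to consider, each with at most $2\nu$ coefficients. For given coefficients, the set of $d\in I$ with $\lambda'(d)=\lambda(d)$ is semialgebraic, so it is finite or contains an interval. Consider all pairs consisting of a coefficient vector for which this set is finite and a $(2\nu+1)$-tuple of its elements. These pairs form a semialgebraic set with finite fibres over the coefficients, so its dimension is at most $2\nu$ [3, section 2.8]. Its projection to $I^{2\nu+1}$ has measure zero. q.e.d.

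In principle, the proofs also describe a reconstruction. The minimal equation of $\lambda$ gives the span of the flows, by Lemma b(i). Equation (1) is then a linear system for the coefficients of $G$, and the last part of the proof of Theorem 1 shows that it determines $G$ up to a constant. When $p\ge4$ and $(Q)$ holds, the leading form of $G$ gives the series classes.

This is not a practical algorithm. The minimal equation has degree $p^{s-1}$, and we prove no stability under measurement error. We also leave open whether Theorem 5 holds for $p=3$, and what happens when the exponents are not integers or vary from link to link.
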